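# Pointwise Rigidity of the Binary Deletion Channel on a Positive Fraction of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call two inputs of the binary deletion channel *pointwise equivalent* if their output distributions agree after a length-preserving relabeling of the outputs, which may depend on the pair. Computations of Pernice show that, up to blocklength 14, this happens only through flipping and reversal. We prove that, at every blocklength $n$, at least $c2^n$ strings are pointwise equivalent only to their images under flipping and reversal, where $c>0$ is an absolute constant. In particular, there are $\Theta(2^n)$ pointwise equivalence classes. To identify these strings, it suffices to know how many subsequences of each length occur once, twice, three times, and at least once. The last count alone does not identify all strings: for $n=3^k$, we construct $2n^{\log_32}$ strings that share it.

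**Index Terms:** channel symmetries, deletion channel, subsequences, inverse spectral problems.

## I. Introduction

Symmetry makes memoryless channels tractable. All inputs of length $n$ to the binary symmetric channel have the same output distribution, up to the names of the outputs. The binary deletion channel (BDC) has only two evident symmetries, flipping all bits and reversing the string, which generate a group $\widetilde{\mathcal G}$ of order four. These are used in current capacity computations [3], and it is natural to ask whether others are hidden.

Pernice [1] studied this question through the channel groups of Polyanskiy [2]. He conjectured that the orbits of the BDC's group have size at most four, and proved the case of symmetries that permute coordinates. A group element must relabel the outputs in one way that works for all inputs at once. This is a strong requirement, and we point out in Remark II.3 that the conjecture follows from a theorem on the subsequence order [4].

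Pernice's numerical evidence suggests much more. For $n\le14$, he found that the output entropy at deletion probability $1/2$ separates the orbits of $\widetilde{\mathcal G}$. That experiment looks at one input at a time and ignores the names of the outputs. Does a single unlabeled output distribution still identify its input when $n$ is large?

There are near misses. The strings
$$s_1=001001110,\qquad s_2=100100011$$
lie in different orbits, but have the same number of distinct subsequences of every length. So the support size, which is the invariant in Pernice's proof, cannot tell them apart. We show that such families can be polynomially large.

Our main result is that the answer is nevertheless yes, up to $\widetilde{\mathcal G}$, for a positive fraction of all strings, provided that output lengths are retained. Even if every pair of inputs may choose its own length-preserving relabeling, symmetry therefore reduces the number of inputs by only a constant factor. We do not prove the statement for all strings, or for the Shannon entropy alone, and our constant is very small.

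We know of no earlier result on this question beyond the computation in [1]. Numbers of distinct subsequences have been studied through extremal bounds [5], and words have been reconstructed from *labeled* subsequence counts [6]. Our problem resembles that of showing that graphs are determined by their spectrum [7]: the competing object is arbitrary and need not belong to the family we construct.

## II. Definitions

### A. Notation and Elementary Definitions

We write $\binom xz$ for the number of embeddings of $z$ in $x$ as a subsequence. For $x\in\{0,1\}^n$ and $d\in(0,1)$,
$$\mathbb P(\mathrm{BDC}_d\,x=z)=\binom xz d^{\,n-|z|}(1-d)^{|z|}.$$
A bar denotes a flip. A *run* is a maximal constant substring, and a *unit run* has length one. Logarithms are natural unless a base is shown.

**Definition II.1.** For $x\in\{0,1\}^n$ and $\mu\ge1$, let
$$F_\mu(t)=\sum_{z:\binom xz=\mu}t^{\,n-|z|},\qquad F=\sum_{\mu\ge1}F_\mu .$$
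The *profile* of $x$ is $(F_1,F_2,F_3,F)$.

### B. Pointwise Equivalence

**Definition II.2.** Strings $x,y\in\{0,1\}^n$ are *pointwise equivalent*, written $x\approx y$, if $h(\mathrm{BDC}_d\,y)$ and $\mathrm{BDC}_d\,x$ have the same distribution for some length-preserving bijection $h$ of $\{0,1\}^*$. A string $x$ is *rigid* if $y\approx x$ implies $y\in\widetilde{\mathcal G}x$.

Equivalently, $x\approx y$ if for every $k$ the multisets $\{\binom xz:|z|=k\}$ and $\{\binom yz:|z|=k\}$ coincide. Thus $\approx$ does not depend on $d$, and pointwise equivalent strings have the same profile.

**Remark II.3.** The channel group of [1] consists of the length-preserving bijections $g$ for which some bijection $h$ carries the distribution of $\mathrm{BDC}_d\,gx$ to that of $\mathrm{BDC}_d\,x$ for all $x$. Taking unions of supports shows that $h$ preserves each $\{0,1\}^{\le n}$, and so preserves length. Hence strings in one orbit of the channel group are pointwise equivalent.

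The output of full length gives $h=g^{-1}$, so $g$ is an automorphism of the subsequence order. On $\{0,1\}^{\le n}$ with $n\ge3$, those automorphisms are exactly the elements of $\widetilde{\mathcal G}$ [4]. This gives the conjecture of [1]. The argument says nothing about $\approx$, where no order need be preserved.

## III. Rigidity Theorem

**Theorem III.1.** There is an absolute constant $c>0$ such that, for every $n\ge1$, at least $c2^n$ strings $x\in\{0,1\}^n$ have the following property: every $y\in\{0,1\}^n$ with the same profile as $x$ lies in $\widetilde{\mathcal G}x$. In particular, these strings are rigid.

The proof is in the appendix; here is the idea. An unusually long alternating substring of $x$ creates a root near $t=-1/4$ in two polynomials computed from the profile. Each root records a sum of two continued fractions, one for each side of the substring. This borrows two ideas from spectral theory: Lifshitz's, that extreme eigenvalues come from rare regular stretches, and the Borg–Marchenko principle, that one continued fraction encodes a half-line.

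The difficulty is that a change on the left might cancel a change on the right. We show that such a cancellation forces two walks in $\mathbb R^4$, both determined by $x$, to come close. For a random $x$ with a suitable marker, the walks are likely to stay apart. A separate counting argument handles competitors $y$ that are too irregular for this analysis.

**Corollary III.2.** The number of pointwise equivalence classes in $\{0,1\}^n$ is $\Theta(2^n)$.

*Proof.* The class of a rigid string has at most four elements. ∎

We also get a version of Pernice's experiment at all blocklengths, for generic parameters.

**Corollary III.3.** Suppose no positive integer power of $d/(1-d)$ is rational. For all but countably many $\alpha>0$, and for every $n$, at least $c2^n$ strings $x$ are determined within $\{0,1\}^n$, up to $\widetilde{\mathcal G}$, by the Rényi entropy $H_\alpha(\mathrm{BDC}_d\,x)$.

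*Proof.* For such $d$ and given $n$, a nonzero output probability determines both $|z|$ and $\binom xz$. If $x\not\approx y$, their multisets of output probabilities therefore differ. The difference of the sums of $\alpha$th powers is then a nonzero exponential sum in $\alpha$, which has finitely many real zeros. There are countably many pairs $x,y$. ∎

## IV. Examples and Conjecture

### A. Strings with Equal Support Sizes

We put the standard recursion for distinct subsequences (see [5]) in matrix form. Let
$$G=(2-t)F+t^{n+1},\qquad g_b=t^n+(2-t)\sum_z t^{\,n-|z|},$$
where the sum is over distinct subsequences beginning with $b$. Then $G=g_0+g_1$, and the empty string has $g_0=g_1=1$. Prepending $b$ acts by
$$(g_b,g_{\bar b})\mapsto(g_0+g_1,\;t\,g_{\bar b}).\tag{1}$$
In the coordinates $(g_0+g_1,g_0-g_1)$, this is multiplication by
$$A_b=\begin{pmatrix}1+t/2&-(-1)^b\,t/2\\(-1)^b(1-t/2)&t/2\end{pmatrix}.$$
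So $G$ is twice the top left entry of $A_x=A_{x_1}\cdots A_{x_n}$.

The next construction reverses factors of a product, as is done for homometric sets [8] and for strings with equal substring compositions [9].

**Proposition IV.1.** For $n=3^k$, there are $2^{k+1}=2n^{\log_32}$ strings of length $n$ that have the same number of distinct subsequences of every length.

*Proof.* Let $x\otimes y$ be obtained from $x$ by replacing $0$ with $y$ and $1$ with $\bar y$. This product is associative, and reversing it reverses every factor. Call the two diagonal entries of $A_y$ and the product of its off-diagonal entries the *triple* of $y$.

Reversal preserves the triple, since $A_b^T=EA_bE^{-1}$ for $E=\operatorname{diag}(1-t/2,-t/2)$. Flipping $y$ negates the off-diagonal entries of $A_y$. Expanding the matrix product then shows that the triple of $x\otimes y$ depends only on $x$ and the triple of $y$.

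Hence reversing all of $y_j,\dots,y_k$ preserves the triple of $y_1\otimes\dots\otimes y_k$. Composing such operations reverses any chosen set of factors. Take $y_i\in\{001,100\}$. The product determines each factor up to a flip, so the $2^k$ products and their flips are distinct. They share $G$, and hence $F$. ∎

### B. Conjecture

**Conjecture IV.2.** Every binary string is rigid.

The data of [1] confirm this for $n\le14$. The binary alphabet is essential. Over three letters, the subsequence counts of $0012$ and $1002$ factor over their runs, so the two strings are pointwise equivalent. They are not related by reversal and a permutation of the letters.

## V. Appendix

We prove Theorem III.1. We use large integers $M,N,R,K,L$, chosen in this order, and then take $n$ large. Put $\ell=\lceil\log_2n\rceil+L$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $N,R,K,L$ or $n$.

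### A. Transfer Matrices

Let $x$ have run lengths $r_1,\dots,r_m$. Introduce variables $\eta=(\eta_2,\eta_3)$, set $\eta_r=0$ for other $r$, and let $w_r=t^r(1+\eta_r)$. Define
$$T_r=\begin{pmatrix}1&w_r\\1&0\end{pmatrix},\qquad S=\begin{pmatrix}1&1\\1&0\end{pmatrix},$$
$$T^*_r=\begin{pmatrix}1&t+\dots+t^r\\1&t+\dots+t^{r-1}\end{pmatrix},\qquad S^*=\begin{pmatrix}2&1\\1&1/t\end{pmatrix}.$$
Note that $T_1^*=T_1$, and that $T_rS$ and $T_r^*S^*$ are symmetric. By (1), prepending a new run of length $r$ multiplies the column $(G,g_{\text{first letter}})^T$ by $T_r^*$. Therefore
$$G=(1,0)\,T^*_{r_1}\cdots T^*_{r_m}S^*\,(1,0)^T.\tag{2}$$

**Lemma V.1.** Suppose $m\ge8$. There are row vectors $e_-,e_+$ such that
$$P(t,\eta)=e_-T_{r_1}\cdots T_{r_m}S\,e_+^T$$
satisfies, at $\eta=0$,
$$P=F_1-t^n,\qquad\partial_{\eta_2}P=tF_2,\qquad\partial_{\eta_3}P=\frac{t^2}{1+t}F_3.$$
Each $e_\pm$ has the form $(1,0)+\eta_2\lambda_2(t)+\eta_3\lambda_3(t)$, with $\lambda_2,\lambda_3$ analytic and bounded by an absolute constant on $|t+1/4|\le1/8$. It depends only on the four runs at its end of $x$, and equals $(1,0)$ if these are unit runs.

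*Proof.* Let $z$ be nonempty, with $\mu=\binom xz\in\{1,2,3\}$. Call a letter of $z$ *fixed* if the leftmost and rightmost embeddings put it in the same place, and *moving* otherwise. Splicing these two embeddings shows that at most $\mu-1$ letters move. As $m\ge8$, words of length one or two have at least four embeddings, so some letter is fixed.

The fixed letters cut the rest of $x$ into gaps, each holding a word $\omega$ of moving letters. The number $\mu$ is the product of the embedding counts in the gaps. So no $\omega$ is nonempty if $\mu=1$, and exactly one is otherwise. Greedy embedding gives the following condition in each gap:

(∗) The part after the leftmost copy of $\omega$ avoids the next fixed letter, and the part before the rightmost copy avoids the previous fixed letter, when these letters exist.

Conversely, (∗) ensures that both greedy embeddings put the designated letters in their designated places.

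If $\omega$ is empty, (∗) says that the gap is empty or a whole run. Now let $\omega$ be nonempty. By symmetry, suppose its gap is followed by a fixed letter $b$. Since the last letter of $\omega$ moves, (∗) shows that it is $\bar b$ and that the gap ends in $\bar b\bar b$. If $\omega=b\bar b$, the gap contains two $b$'s, giving $\mu\ge4$. So $\omega=\bar b^j$ with $1\le j<\mu$, and the gap contains exactly $\mu$ letters $\bar b$.

If a fixed letter also precedes this gap, then that letter is $b$ and the gap begins with $\bar b\bar b$, so the gap is a single run of length $\mu$. Otherwise the gap consists of the first $i\le4$ runs of $x$.

At $\eta=0$, put $I(r_1,\dots,r_m)=(1,0)T_{r_1}\cdots T_{r_m}(1,1)^T$. For general $\eta$, this product is the sum of $\prod_{i\in J}w_{r_i}$ over sets $J$ of pairwise nonadjacent runs. Thus $F_1=I+t^n$, the last term counting the empty word. A gap that is a single run has weight $t$ in $F_2$, and $t+t^2$ in $F_3$. So differentiating the $T_r$ accounts exactly for these gaps in the stated formulas.

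An initial gap of $i\in\{2,3,4\}$ runs satisfying (∗) contributes $t^{r_1+\dots+r_i-j}I(r_{i+2},\dots,r_m)$ to $F_\mu$. This is the product defining $I$, with $(1,0)$ replaced by
$$t^{r_1+\dots+r_i-j}\,(0,1)(T_{r_1}\cdots T_{r_i})^{-1}.$$
This vector is bounded, because $\det T_r=-t^r$ at $\eta=0$. Let $\lambda_\mu$ be the sum of these boundedly many vectors, multiplied by $t$ for $\mu=2$ and by $t^2/(1+t)$ for $\mu=3$. There are none if the first four runs are unit runs. Final gaps give $e_+$ in the same way, since $T_rS=ST_r^T$. ∎

### B. Phases

We treat $P$ and $G$ together, calling them the *plain* and *starred* cases. In the starred case $\eta$ is absent. Let $\Omega$ be the complex polydisc $|\Lambda-\ell|<100$, $|\eta_2|,|\eta_3|<\varepsilon_0$, for a small absolute constant $\varepsilon_0$. Set
$$\theta=\frac\pi\Lambda,\qquad t=-\frac1{4\cos^2\theta},\qquad\psi(\varphi)=\Big(\sin\varphi\theta,\,-\frac{\sin(\varphi-1)\theta}{2\cos\theta}\Big).$$
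A nonzero multiple of $\psi(\varphi)$ has *phase* $\varphi$. For example, $(1,0)$ has phase $1$. The addition formulas give
$$\begin{aligned}
\psi(\varphi)T_1&=\psi(\varphi+1)/(2\cos\theta),\\
\psi(\varphi)S\psi(\varphi')^T&=\tfrac12\tan\theta\,\sin(\varphi+\varphi')\theta,\\
\psi(\varphi)S^*\psi(\varphi')^T&=\tfrac12\tan\theta\,\big[\sin(\varphi+\varphi')\theta+2\cos\theta\sin(\varphi+\varphi'-1)\theta\big].
\end{aligned}\tag{3}$$
The last expression is a nonzero multiple of $\sin(\varphi+\varphi'-\kappa)\theta$, where $\kappa(\Lambda)$ is analytic and close to $2/3$.

The *value* of a row vector $(p_1,p_2)$ is $v=1+p_2/p_1$. Phase $\varphi$ corresponds to value $V(\varphi)=\frac12+\frac12\tan\theta\cot\varphi\theta$. The matrix of a run of length $r$ acts by
$$v\mapsto\beta+w_r(1/v-\gamma),$$
where $(\beta,\gamma)=(1,0)$ in the plain case and $\beta=\gamma=1/(1-t)$ in the starred case. So $k$ unit runs followed by a run of length $r\ge2$ act on phases by
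$$B_{r,k}(\varphi)=V^{-1}(\beta+2w_rY),\qquad Y=\cos^2\theta-\tfrac\gamma2-\tfrac12\sin2\theta\cot s\theta,$$
where $s=\varphi+k+1$ and $V^{-1}(v)=\theta^{-1}\arctan\frac{\tan\theta}{2v-1}$.

Let $a=1$ and $\mathcal I=[4/5,16/15]$ in the plain case. Let $a=3/5$ and $\mathcal I=[1,16/9]$ in the starred case. For $\varphi$ near $\mathcal I$ and $k\le\ell-K$, we have $\theta\cot s\theta=1/s+O(1/|\Lambda-s|)=1/s+O(1/K)$. Hence, as $K\to\infty$, the maps $B_{r,k}$ are approximated, uniformly in all variables, by
$$\widehat B_{r,k}(\varphi)=\Big[a+4\big(-\tfrac14\big)^r(1+\eta_r)\Big(a-\frac1{\varphi+k+1}\Big)\Big]^{-1}.\tag{4}$$

**Lemma V.2.** There is a fixed convex complex neighborhood $U$ of $\mathcal I$, of radius less than $1/100$, such that the following hold on $\Omega$ when $\varepsilon_0$ is small and $K$ is large. Here $r,r'\ge2$, $0\le k,k'\le\ell-K$, $\varphi,\varphi'\in U$, and $B=B_{r,k}$.

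(a) $B(U)\subseteq U$, and $c|t|^r(k+1)^{-2}\le|B'(\varphi)|\le\min(1/4,\,C|t|^r)$.

(b) $|B(\varphi)-B(\varphi')|=|B'(\varphi)|\,|\varphi-\varphi'|\,e^{O(|\varphi-\varphi'|)}$. In particular, $\log|B'|$ is uniformly Lipschitz.

(c) If $(r,k)\ne(r',k')$ and $\rho=\min(r,r')$, then
$$c|t|^\rho(k+1)^{-2}\le|B(\varphi)-B_{r',k'}(\varphi')|\le C|t|^\rho.$$

(d) $|B(\varphi)-1|\ge c|t|^r$.

*Proof.* At $\eta=0$, the maps (4) send $\mathcal I$ into itself, with derivative at most $1/5$ in modulus. They are uniformly bounded near $\mathcal I$. So a small $U$ is invariant under all $B_{r,k}$, with $|B'|\le1/4$.

The function $V^{-1}$ is close to $1/(2v-1)$, so it is bi-Lipschitz with bounded second derivative on the relevant range. Moreover,
$$Y-Y'=\frac{\sin2\theta\,\sin(s-s')\theta}{2\sin s\theta\,\sin s'\theta}.\tag{5}$$
Together with $\theta\cot s\theta=O(1)$ and $|\sin s\theta|\le C(k+1)|\theta|$, this gives (a) and (b).

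The numbers $Y$ lie near $[4/9,1]$ in the plain case and near $[1/10,3/5]$ in the starred case. If $|r-r'|=1$, then $w_rY$ and $w_{r'}Y'$ point in nearly opposite directions. If $|r-r'|\ge2$, one is less than half the other in modulus. This proves (c) for $r\ne r'$.

If $r=r'$ and $k\ne k'$, then $1/5\le|s-s'|\le\ell-K+1$, so $|\sin(s-s')\theta|\ge c|\theta|$. It follows that
$$|\sin s'\theta|\le C\big(|\sin s\theta|+|\sin(s-s')\theta|\big)\le C(k+1)|\sin(s-s')\theta|,$$
and (5) gives (c).

For (d), in the plain case $V(B(\varphi))-V(1)=2w_rY$. In the starred case $B(\varphi)$ lies near $[4/3,16/9]$. ∎

A *stretch* is a maximal sequence of consecutive unit runs, possibly empty. It is *long* if it has more than $\ell-K$ runs. A string is *regular* if:

1. no run or stretch has more than $3\ell/2$ letters;
2. it has at most one long stretch;
3. a long stretch has at least $\sqrt n$ letters on each side.

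Consider a regular string with at least eight runs, two of them non-unit. Take as its *center* the long stretch or, if there is none, any stretch between two non-unit runs. Reading outward, each side splits into *blocks* $(r,k)$, consisting of a run of length $r\ge2$ and the following stretch of $k$ unit runs.

The vectors $e_\pm$ have phases $1+O(|\eta|)\in U$. In the starred case we use $(1,0)$ instead. Applying the block maps inward gives phases $\varphi_-,\varphi_+\in U$ for the left and right sides, analytic on $\Omega$. If the center has $k$ runs, then (2), (3) and the symmetry of $T_rS$ and $T_r^*S^*$ give
$$P\propto\sin(k+\varphi_-+\varphi_+)\theta,\qquad G\propto\sin(k+\varphi^*_-+\varphi^*_+-\kappa)\theta.\tag{6}$$
The omitted factors are analytic and nonvanishing, since the matrices are invertible.

### C. Marked Strings and Signatures

A *marked string* has a designated stretch of $\ell$ unit runs, with between $n/3$ and $n/2$ letters to its left. Reading outward:

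- the left side begins with runs of lengths $R,2$;
- the right side begins with $N$ runs of length $3$;
- each side ends with four unit runs.

For fixed side lengths, a random marked string has a run boundary at each unprescribed place independently with probability $1/2$.

Call a marked string *tame* if it is regular and every block preceded on its side by $u$ letters has at most $4\log_2(u+N)$ letters. The first left block $(R,0)$ is exempt from this bound.

Let $x$ be tame. By Cauchy's estimate, the right sides of
$$\Lambda=\ell+\varphi_-+\varphi_+,\qquad\Lambda=\ell+\varphi^*_-+\varphi^*_+-\kappa\tag{7}$$
are $\frac1{10}$-contractions of $|\Lambda-\ell|\le50$ into $|\Lambda-\ell|\le5$. Let $\Lambda(\eta)$ and $\Lambda^*$ be their fixed points. The first is analytic in $\eta$.

A real quantity $h$ with plain and starred versions $h,h^*$ has the *signature*
$$\sigma(h)=\Big(h(\Lambda(\eta),\eta),\ h^*(\Lambda^*),\ \tfrac{d}{d\eta_2}h(\Lambda(\eta),\eta),\ \tfrac{d}{d\eta_3}h(\Lambda(\eta),\eta)\Big)\Big|_{\eta=0}\in\mathbb R^4,$$
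with derivatives in the real directions. We call $h$ *harmonic* if both versions are logarithms of moduli of nonvanishing analytic functions on $\Omega$. For such $h$, interior derivative estimates give $|\sigma(h)|\le C\sup|h|$.

A *competitor* of $x$ is a regular string $y$ with the same profile. Let $\delta_\pm$ be the phase of a side of $x$ minus the phase of the same side of $y$.

**Lemma V.3.** The center of a competitor has exactly $\ell$ runs, and
$$(\delta_-+\delta_+)(\Lambda(\eta),\eta)=O(|\eta|^2),\qquad(\delta_-^*+\delta_+^*)(\Lambda^*)=0.$$

*Proof.* The coefficients of $t$ in $F$ and $F_3$ count all runs and runs of length three. So $y$ has enough runs for (6) to apply. The two strings have the same $G$, and by Lemma V.1 their functions $P$ differ by $O(|\eta|^2)$.

By (6) and (7), the quantity $k+\varphi_-+\varphi_+$ for $y$, evaluated at $(\Lambda(\eta),\eta)$, is therefore an integer multiple of $\Lambda(\eta)$ up to $O(|\eta|^2)$. Since $0\le k\le3\ell/2$, the multiple is one. Comparing with $x$ gives $|k-\ell|\le2\operatorname{diam}U<1$, using the plain $U$. This proves the first two claims. The same argument with $G$ proves the third. ∎

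Suppose a side of $x$ and the same side of $y$ differ and share exactly their first $j-1$ blocks. We say that they *branch at $j$*. Let $B_i$ be the map of the $i$th block of $x$. Let $\varphi_i$ be the phase produced by its blocks $i,i+1,\dots$, or the starting phase if there are none. Let $f$ be $\varphi_j$ minus the corresponding phase of $y$. Lemma V.2(a,b) gives
$$\log|\delta|=H_j+\log|f|+O(1),\qquad H_j=\sum_{i<j}\log|B_i'(\varphi_{i+1})|,\tag{8}$$
where $H_j$ and the error are harmonic. Parts (c) and (d) control $f$ in the three possible cases. Here $(r,k)$ is the $j$th block of $x$, if it has one.

1. *Both sides have a $j$th block.* Then $\log|f|=\rho\log|t|+O(\log(k+2))$ on $\Omega$, for an integer $2\le\rho\le r$.
2. *Only $y$ has one.* Then $\varphi_j=1$, since $x$ ends in four unit runs. So $\log|f|=O(\ell)$ on $\Omega$.
3. *Only $x$ has one.* Then $f$ is determined by the blocks of $x$ from $j$ onward and the four runs before them. It is analytic and bounded, and $|f(\Lambda,0)|\ge c|t|^r$.

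In every case $\delta\ne0$ at $\eta=0$. By Lemma V.3, either both sides agree, so that $y\in\{x,\bar x\}$, or both sides branch and
$$\sigma(\log|\delta_-|)=\sigma(\log|\delta_+|).\tag{9}$$

### D. Branching near the Center

**Lemma V.4.** Let $N\ge11$, and let $R,K,n$ be large in terms of $N$. If $x$ is tame and $y$ is a competitor, then, after possibly reversing $y$, their right sides agree in all runs that begin within the first $8N$ letters.

*Proof.* We use only the plain case, and replace the phases by those computed from (4) with starting phase $1$. By contraction, this changes them by $o(1)$ uniformly on $\Omega$, where $o(1)$ tends to zero as $R,K,n$ grow. Let a dot denote $\partial_{\eta_3}$ at $\eta=0$. For the new phases, Lemma V.3 gives
$$\delta_-+\delta_+=o(1),\qquad\dot\delta_-+\dot\delta_+=o(1).\tag{10}$$

Now $t=-1/4$ and $\varphi=1/(2v-1)$. The value starts at $1$, and a run acts by $v\mapsto1+\zeta$, where $\zeta=w_r/v$. Induction over the runs gives
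$$\tfrac12\le v\le\tfrac98,\qquad|\dot v|\le\tfrac1{30},\qquad\big|\dot\zeta/\zeta-\mathbf 1_{r=3}\big|=|\dot v/v|\le\tfrac1{15}.$$
For the middle bound, a run with $r\ne3$ does not increase $|\dot v|$, and $r=3$ gives at most $\frac1{32}+\frac1{16}\cdot\frac1{30}=\frac1{30}$.

If a side begins with a run of length $2$, $3$, or at least $4$, then $\varphi-1$ lies respectively in
$$[-\tfrac15,-\tfrac1{10}],\qquad[\tfrac1{35},\tfrac1{15}],\qquad[-\tfrac1{65},\tfrac1{255}].$$
For $x$, both $\varphi_--1$ and $\dot\varphi_-$ are $o(1)$. Also $\varphi_+-1\in[\frac1{31},\frac1{30}]$, because the right side begins with $3,3$. By (10), one side of $y$ must begin with a run of length $3$, and the other with a run of length at least $4$. Orient $y$ so that the former is on the right.

For sides beginning with $r\ge3$, we have $v\ge31/32$, so the logarithmic derivative of $2v-1$ is less than $1/14$ in modulus. The left side of $y$ has $\varphi-1=-2\zeta/(2v-1)$. Since $\frac1{15}+\frac1{14}<\frac17$,
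$$|\dot\delta_-|\le\tfrac17|\delta_-|+o(1).\tag{11}$$

Suppose the conclusion fails. Then the right sides share exactly $i$ runs, with $1\le i\le6N$. At the next run, their values differ by $D=\zeta-\zeta'$, where the prime refers to $y$. If the two run lengths have different parity, $\zeta$ and $\zeta'$ have opposite signs. Otherwise the smaller is at most $9/64$ of the larger in modulus. Hence $|D|\ge\frac{55}{73}(|\zeta|+|\zeta'|)$, and $q=\dot D/D$ satisfies $|q|<3/2$.

If $i<N$, the run of $x$ has length $3$, and we have the better bound $q\ge-4/15$. Indeed, let $r'$ be the length of the run of $y$.

- If $r'$ is even, $q$ is a convex combination of $\dot\zeta/\zeta$ and $\dot\zeta'/\zeta'$.
- If $r'\ge5$ is odd, then $q>0$.
- If $r'=1$, then $q\ge-\frac{64}{55}\big(\frac1{15}+\frac9{64}\cdot\frac{16}{15}\big)>-\frac4{15}$.

Each common run multiplies the difference by $-w_r/(vv')$, adding at least $\mathbf 1_{r=3}-2/15$ to its logarithmic derivative. Passing from values to phases loses at most $1/7$. Thus
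$$\frac{\dot\delta_+}{\delta_+}\ge\begin{cases}-\frac4{15}+\frac{13}{15}-\frac17,&i<N,\\[2pt]-\frac32+N-\frac2{15}\cdot6N-\frac17,&i\ge N.\end{cases}$$
Both bounds exceed $2/5$. By tameness, $|\delta_+|$ is at least a positive number depending only on $N$. This contradicts (10) and (11). ∎

For large $N$, tameness now shows that a right branch of the oriented competitor must be preceded by at least $7N$ letters.

### E. Branching far from the Center

We use Esseen's concentration inequality [10]: for a random vector $X\in\mathbb R^4$ and $\epsilon>0$,
$$\sup_z\mathbb P(|X-z|\le1)\le C_\epsilon\int_{|\xi|\le\epsilon}\big|\mathbb Ee^{i\langle\xi,X\rangle}\big|\,d\xi.$$

**Lemma V.5.** Let $N,K,n$ be large, let $u\ge7N$, and let $x$ be a random marked string with fixed side lengths. The probability that $x$ is tame and has a competitor whose right side branches after exactly $u$ letters is $O(u^{-3/2}\log^{10}u)$.

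*Proof.* Between letters $u/2$ and $3u/4$ of the right side, place $\Theta(u/\log^3u)$ windows of $4M$ letters, at least $\log^3u$ letters apart. Call a window *active* if it consists of whole runs of lengths
$$3M-r-k,\quad r,\quad\underbrace{1,\dots,1}_k,\quad M,$$
for one of the five options
$$(r,k)\in\{(M,0),(M,1),(M,2),(2,0),(3,0)\}.$$
Except with probability $\exp(-cu/\log^3u)$, the number $W$ of active windows is at least $cu/\log^3u$.

Condition on the set of active windows and on all run boundaries outside them. The options are then independent and uniform. For large $N$ they do not affect tameness. They also do not affect the number of blocks, or whether a block ends at letter $u$. So assume that $x$ is tame and that its first $j-1$ right blocks have $u$ letters. Each of these blocks has $O(\log u)$ letters. Write $H=H_j$.

*Step 1: Fixing the signature map.* Let $\sigma^0$ be the signature map when all options are $(M,0)$. At least $cu/\log u$ blocks precede the first window. So the options change the right phases, and hence $\Lambda(\eta)$ and $\Lambda^*$, by $O(e^{-cu/\log u})$.

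By Cauchy's estimates, $\sigma(h)=\sigma^0(h)+O(1)$ whenever $h$ is harmonic with $\sup|h|\le u^{O(1)}$. The same holds for $h=\log|f|$ if $f$ is analytic and bounded, with $|f(\Lambda,0)|\ge u^{-O(1)}$.

*Step 2: There are few targets.* On the right, $\log|f|=O(\log u)$ in cases 1 and 2; in case 2 this uses $u\ge n/3$. In case 3, $f$ does not depend on the options. Also $|H|\le Cu$ by Lemma V.2(a). By (8),
$$\sigma(\log|\delta_+|)=\sigma^0(H)+z+O(\log u),$$
where $z$ is one of two fixed vectors. The first coordinate of this signature is at least $-Cu$.

Suppose the left side branches at $j'$. The first coordinate of $\sigma(\log|\delta_-|)$ is at most $-\rho+O(1)$ if $j'=1$, and at most $-R-j'+O(1)$ otherwise. So (9) forces $\rho=O(u)$ or $R+j'=O(u)$, respectively. In the latter situation, tameness shows that $u^{O(1)}$ letters precede the branch. Thus the $j'$th block has $O(\log u)$ letters, and in case 2 we have $\ell=O(\log u)$.

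Consequently $\sigma(\log|\delta_-|)$ lies within $O(\log u)$ of one of the points
$$\sigma^0(\rho\log|t|),\qquad\sigma^0(H^-_{j'}),\qquad\sigma^0(H^-_{j'}+\log|f_{j'}|),$$
with $\rho,j'$ in these ranges. Here $H^-_{j'}$ is the sum in (8) for the left side, and $f_{j'}$ is the function of case 3.

These points depend on neither the options nor the competitor. In the first two families, the first coordinate decreases by at least one at each step. In the third, it is within $O(\log u)$ of that in the second.

By (9), a competitor therefore forces $\sigma^0(H)$ to lie within $O(\log u)$ of a fixed set $\mathcal T$, which has $O(\sqrt u)$ points in any ball of radius $O(\sqrt u)$.

*Step 3: The signature is a sum of independent vectors.* Consecutive windows are at least $c\log^2u$ blocks apart. By Lemma V.2(a,b), each term of $H$ depends on at most one window, up to an error $O(e^{-c\log^2u})$. Hence
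$$\sigma^0(H)=z_0+X_1+\dots+X_W+O(1).$$
Here $z_0$ is fixed, and $X_i$ is the change in $\sigma^0(H)$ when only window $i$ is switched from $(M,0)$ to its option. The $X_i$ are independent.

We compute their five values. Runs of length at least $M$ produce phases $1/a+O(4^{-M})$. So the phases entering and leaving the two variable blocks $(r,k)$ and $(3M-r-k,0)$ have this form. All other terms of $H$ change by $O(4^{-M})$ in total. By (4), the two blocks contribute a constant independent of the option, plus
$$k\log4+\log|1+\eta_r|-2\log\big(1+a(k+1)\big)-2\log\big|1+1/\widehat B_{r,k}(1/a)\big|.$$
The error is uniformly as small as we wish, on taking $M$ and then $K$ large. Thus the values of $X_i$ are $0$ and vectors as close as we wish to
$$\big(2\log\tfrac43,\,2\log\tfrac{16}{11},\,0,\,0\big),\qquad\big(2\log2,\,2\log\tfrac{16}7,\,0,\,0\big),$$
$$\big(*,\,*,\,\tfrac{15}{17},\,0\big),\qquad\big(*,\,*,\,0,\,\tfrac{65}{63}\big),$$
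where the asterisks are absolute constants. These four vectors are linearly independent, since
$$\log\tfrac43\,\log\tfrac{16}7<0.24<0.25<\log2\,\log\tfrac{16}{11}.$$
Fix $M$ so that, for large $K$, the $X_i$ are uniformly bounded and their covariance matrices are uniformly positive definite.

*Step 4: The probability bound.* For a fixed $\epsilon>0$, we now have $|\mathbb Ee^{i\langle\xi,X_i\rangle}|\le e^{-c|\xi|^2}$ on $|\xi|\le\epsilon$. By Esseen's inequality, $\sum X_i$ lies in a given unit ball with probability $O(W^{-2})$.

By Hoeffding's inequality, the sum is within $\sqrt u$ of its mean except with probability $O(e^{-c\log^3u})$. So only $O(\sqrt u)$ points of $\mathcal T$ matter. The neighborhood of each is covered by $O(\log^4u)$ unit balls. The total probability is
$$O\big(\sqrt u\,\log^4u\cdot W^{-2}\big)=O(u^{-3/2}\log^{10}u).\qquad∎$$

### F. Proof of Theorem III.1

Call a tame string $x$ *good* if all its competitors lie in $\widetilde{\mathcal G}x$. Put $p=n2^{-\ell}$, so that $2^{-L-1}<p\le2^{-L}$.

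Fix the side lengths of a random marked string. A block with more than $s$ letters begins at a given position with probability $O(s2^{-s})$, apart from the exempt block. So the bounds on block lengths fail with probability $O(N^{-2})$. Regularity fails with probability $O(2^Kp)+o(1)$ as $n\to\infty$. By Lemmas V.4 and V.5, the probability of being tame but not good is
$$O\Big(\sum_{u\ge7N}u^{-3/2}\log^{10}u\Big).$$
Choose $N$ large, then $R$ and $K$ as the lemmas require, then $L$ large. At least half of the marked strings are now good.

There are at least $n/7$ choices of side lengths, each with at least $2^{n-\ell-R-3N-12}$ marked strings. A good string has only one long stretch, so it is counted once. Hence there are at least $c_1p2^n$ good strings, where $c_1=2^{-R-3N-16}$.

It remains to account for strings $y$ that are not regular. A uniform string has two long stretches with probability at most $(n2^{K-\ell})^2=4^Kp^2$. It violates one of the other two regularity conditions with probability $o(1)$.

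Two good strings with the same profile are competitors of each other, so they lie in one orbit of $\widetilde{\mathcal G}$. Each irregular string therefore shares its profile with at most four good strings. Discarding those leaves at least
$$\big(c_1p-4^{K+1}p^2-o(1)\big)2^n$$
strings, each determined by its profile, up to $\widetilde{\mathcal G}$, among all strings of length $n$.

Neither $c_1$ nor $K$ depends on $L$. For large $L$, this count is therefore at least $c_12^{-L-2}2^n$ for all large $n$. The constant strings are determined up to a flip by having one run, so decreasing the constant covers the remaining $n$. ∎
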